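\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the separation theorem for adaptive confidence bands in fixed design regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives an elementary proof of the theorem of Massé and Meiniel \cite{MM} on adaptive confidence bands over two Hölder balls. The lower bound follows from Fubini's theorem and the Cauchy--Schwarz inequality, applied to the multiples of one wavelet. The upper bound is attained by the envelope of the functions in the model which fit the data. The restrictions $r>1/2$ and $\alpha<1/2$ of the original lower bound are removed.
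\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation*}
Y_i = f(x_i) + \varepsilon_i, \qquad x_i = i/n, \qquad 1 \leq i \leq n,
\end{equation*}
with independent $\mathcal{N}(0,\sigma^2)$ errors and known $\sigma>0$. We write $P_f$ and $E_f$ for probability and expectation when the regression function is $f$. The numbers $s>r>0$ and $B>0$ are fixed throughout.

The parameter space is that of \cite{MM}. Take the Daubechies wavelet basis of $[0,1]$ constructed in \cite{CDV}, of class $C^S$ for an integer $S>s$. It consists of finitely many scaling functions, which we label $\psi_{0m}$, and of wavelets $\psi_{jm}$ with $j \geq J_0 \geq 1$ and $1 \leq m \leq 2^j$. The Hölder balls are
\begin{equation*}
\Sigma(t) = \left\{ g \in C([0,1]) : \Vert g \Vert_{t,\infty} \leq B \right\}, \qquad
\Vert g \Vert_{t,\infty} = \sup_{j,m} 2^{j(t+1/2)} |\langle g, \psi_{jm} \rangle| ,
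\end{equation*}
so that $\Sigma(s) \subset \Sigma(r)$. The rate attached to $\Sigma(t)$ is
\begin{equation*}
r_n(t) = \left( \frac{\log n}{n} \right)^{t/(2t+1)}.
\end{equation*}
The signs $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants which depend only on $r$, $s$, $B$, $\sigma$ and the basis.

We quote only two standard properties of the basis (\cite{CDV}, Section~4 and Theorem~4.4).
\begin{itemize}
\item[(W1)] The $\psi_{jm}$ form an orthonormal basis of $L^2([0,1])$. Each is supported in an interval of length $\lesssim 2^{-j}$, and $\sup_x \sum_m |\psi_{jm}(x)| \lesssim 2^{j/2}$.
\item[(W2)] For $0<u<1$ and continuous $g$, the quantities $\Vert g \Vert_\infty$ and $\sup_{x \neq y} |g(x)-g(y)|/|x-y|^u$ are at most a constant times $\Vert g \Vert_{u,\infty}$. The constant depends only on $u$ and the basis.
\end{itemize}
By (W1) we have $\Vert \psi_{jm} \Vert_1 \lesssim 2^{-j/2}$, and then $\Vert \psi_{jm} \Vert_\infty \simeq 2^{j/2}$ because $\Vert \psi_{jm} \Vert_1 \Vert \psi_{jm} \Vert_\infty \geq 1$. It also follows that, for $g \in L^\infty([0,1])$,
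\begin{equation}
\label{wav}
\sup_{j,m} 2^{j/2} |\langle g, \psi_{jm} \rangle| \;\lesssim\; \Vert g \Vert_\infty \;\lesssim\; \sum_j 2^{j/2} \max_m |\langle g, \psi_{jm} \rangle| .
\end{equation}

\begin{definition}
A confidence band $C_n$ assigns to each $y \in [0,1]$ an interval $C_n(y) = [c_n(y), c_n'(y)]$ whose endpoints are measurable functions of the data. Its diameter is $|C_n| = \sup_y (c_n'(y) - c_n(y))$. We write $f \in C_n$ when $f(y) \in C_n(y)$ for all $y$.
\end{definition}

A band which covers uniformly over $\Sigma(r)$ cannot shrink at the rate $r_n(s)$ on $\Sigma(s)$; see Low \cite{Low} and Genovese and Wasserman \cite{GW}. Giné and Nickl \cite{GN} and Bull \cite{Bull} recover adaptation by assuming self-similarity. Hoffmann and Nickl \cite{HN} recover it by deleting the functions which lie just outside $\Sigma(s)$. With $d(f,\Sigma(s)) = \inf_{g \in \Sigma(s)} \Vert f-g \Vert_\infty$ and $\rho_n>0$, this leads to the model
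\begin{equation*}
\mathcal{P}_n = \Sigma(s) \cup \tilde{\Sigma}(r,\rho_n), \qquad
\tilde{\Sigma}(r,\rho_n) = \left\{ f \in \Sigma(r) : d(f,\Sigma(s)) \geq \rho_n \right\}.
\end{equation*}

\begin{definition}[Honesty]
For $0<\alpha<1$, we say that $C_n$ is honest with level $\alpha$ over $\mathcal{P}_n$ when
$$ \liminf_n \inf_{f \in \mathcal{P}_n} P_f(f \in C_n) \geq 1-\alpha. $$
\end{definition}

\begin{definition}[Adaptivity]
We say that $C_n$ is adaptive over $\mathcal{P}_n$ when, for some finite $L$ and all $n$,
$$ \sup_{f \in \Sigma(s)} E_f |C_n| \leq L r_n(s), \qquad \sup_{f \in \tilde{\Sigma}(r,\rho_n)} E_f |C_n| \leq L r_n(r). $$
\end{definition}

The smallest order of $\rho_n$ compatible with both requirements is $r_n(r)$. This was shown for densities by Hoffmann and Nickl \cite{HN} and for regression by Massé and Meiniel \cite{MM}. Both proofs go through testing. For the lower bound, they turn the band into a test against many translates of a wavelet, and prove that the average likelihood ratio tends to $1$. For the upper bound, they combine a test between the two classes with an adaptive estimator. In \cite{MM} this takes the von Bahr--Esseen inequality, local polynomials, Lepski's method and Borell's inequality. Testing is also the route of the textbook account \cite[Section~8.3]{GNbook}, and recent constructions in other models \cite{KR,NV} still select the class by a test.

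We replace both halves of the argument. In the lower bound, we keep one wavelet in place and vary its height, so that no mixture of likelihood ratios has to be studied. The tools are the identity of Ghosh \cite{Ghosh} and Pratt \cite{Pratt} for the expected length of an interval, and the change of measure behind the constrained risk inequality of Brown and Low \cite{BL}. The distance from a wavelet to $\Sigma(s)$ is bounded as in \cite[(2.5)]{HN}.

In the upper bound, we intersect a single confidence region with $\mathcal{P}_n$ and take the envelope. No estimator is built and no class is selected: the gap in $\mathcal{P}_n$ is enough to make the envelope adapt. Such envelopes were used under shape or smoothness constraints by Dümbgen \cite{Du} and by Davies, Kovac and Meise \cite{DKM}. The deterministic way in which we bound the width goes back to Nemirovski (see \cite{GLM}) and, for wavelets, to Donoho, Johnstone, Kerkyacharian and Picard \cite{DJKP}. The ingredients are thus classical, and our contribution is their use for the separation theorem.

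Section~\ref{main} states the theorem and proves it, up to three short computations which are carried out in Section~\ref{aux}.

\section{Existence of honest and adaptive bands}
\label{main}

\subsection{The main result}

\begin{theorem}
\label{thm}
Let $s>r>0$ and $B>0$. There are constants $c, D>0$, depending only on $r$, $s$, $B$, $\sigma$ and the basis, such that the following holds for every $0<\alpha<1$.
\begin{itemize}
\item If some confidence band is honest with level $\alpha$ and adaptive over $\mathcal{P}_n$, then
$$ \liminf_n \frac{\rho_n}{r_n(r)} \geq c. $$
\item If $\rho_n > D r_n(r)$ for all $n$, then some confidence band is honest with level $\alpha$ and adaptive over $\mathcal{P}_n$. In particular, such a band exists for a sequence with
$$ \limsup_n \frac{\rho_n}{r_n(r)} < \infty. $$
\end{itemize}
\end{theorem}

This contains the main result of \cite{MM} (Theorem~2 there), whose first part assumes in addition that $r>1/2$ and $\alpha<1/2$.

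\subsection{Proof of the lower bound}

A band which covers a whole segment of functions must be wide on average under $f=0$, unless these functions are very far from $0$ at the design points. The next inequality, proved in Section~\ref{pprop}, makes this precise.

\begin{proposition}
\label{prop}
Let $w : [0,1] \to \mathbb{R}$ take the value $1$ at some point $y$, and let $\delta>0$. Every confidence band satisfies
\begin{equation*}
\inf_{\delta \leq \theta \leq 2\delta} P_{\theta w}(\theta w \in C_n)^2 \leq \exp\left( \frac{4\delta^2}{\sigma^2} \sum_{i=1}^n w(x_i)^2 \right) \frac{E_0 |C_n|}{\delta}.
\end{equation*}
\end{proposition}

Put $\gamma = \frac12 \left( \frac{s}{2s+1} - \frac{r}{2r+1} \right) > 0$, so that $n^\gamma r_n(s)/r_n(r) \to 0$. We look for a segment on which the exponential factor is at most $n^\gamma$.

\begin{lemma}
\label{bump}
There are $a,c>0$ with the following property. For all large $n$, with $\delta = a r_n(r)$, some function $w$ which takes the value $1$ satisfies
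\begin{equation*}
\frac{4\delta^2}{\sigma^2} \sum_{i=1}^n w(x_i)^2 \leq \gamma \log n
\qquad \text{and} \qquad
\theta w \in \tilde{\Sigma}(r, c\, r_n(r)) \quad \text{for } \delta \leq \theta \leq 2\delta.
\end{equation*}
\end{lemma}

\begin{proof}
Define $j$ by $2^j \leq (n/\log n)^{1/(2r+1)} < 2^{j+1}$. For large $n$ we have $j \geq J_0$, $2^j \leq n$ and
$$ 2^{-jr} \simeq r_n(r), \qquad n 2^{-j} r_n(r)^2 \simeq \log n. $$
Let $y$ maximise $|\psi_{j1}|$ and put $w = \psi_{j1}/\psi_{j1}(y)$. Then $w(y) = \Vert w \Vert_\infty = 1$, and the support of $w$ contains $\lesssim n2^{-j}$ design points. Moreover $w$ has a single nonzero coefficient, and $\beta = 2^{j/2} |\langle w, \psi_{j1} \rangle| \simeq 1$. Hence, for $\delta \leq \theta \leq 2\delta$,
\begin{equation*}
\frac{4\delta^2}{\sigma^2} \sum_{i=1}^n w(x_i)^2 \lesssim a^2 \log n, \qquad
\Vert \theta w \Vert_{r,\infty} = \beta \theta 2^{jr} \lesssim a.
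\end{equation*}
Fix $a$ so small that these two quantities are at most $\gamma \log n$ and $B$ respectively. Since $2^{-js} = o(\delta)$, the left half of (\ref{wav}) gives, for large $n$ and all $g \in \Sigma(s)$,
\begin{equation*}
\Vert \theta w - g \Vert_\infty \gtrsim 2^{j/2} |\langle \theta w - g, \psi_{j1} \rangle| \geq \beta \delta - B 2^{-js} \geq \beta\delta/2 .
\end{equation*}
Thus $d(\theta w, \Sigma(s)) \geq c\, r_n(r)$ for a suitable $c>0$.
\end{proof}

Now let $C_n$ be adaptive, and suppose that $\rho_n \leq c\, r_n(r)$ for infinitely many $n$. For large such $n$, the segment of Lemma~\ref{bump} lies in $\mathcal{P}_n$. As $0 \in \Sigma(s)$, Proposition~\ref{prop} yields
\begin{equation*}
\inf_{f \in \mathcal{P}_n} P_f(f \in C_n)^2 \leq n^\gamma \, \frac{L r_n(s)}{a r_n(r)} \longrightarrow 0
\end{equation*}
along this subsequence. So $C_n$ is not honest with any level $\alpha<1$, which proves the first part of Theorem~\ref{thm}.

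Note that the logarithm in the separation rate comes here from the polynomial gap between $r_n(s)$ and $r_n(r)$, as it does in adaptive estimation at a point \cite{Lepski,BL}. The argument relies on adaptivity being defined through the expected diameter, as in \cite{HN,MM}.

\subsection{Proof of the upper bound}

\subsubsection{Construction of the band}

For $v \in \mathbb{R}^n$, let $\bar{v}$ be the step function equal to $v_i$ on $I_i = (\frac{i-1}{n}, \frac{i}{n}]$. Define a seminorm and a threshold by
\begin{equation*}
N(v) = \max_{j,m \,:\, 2^j \leq 2n} |\langle \bar{v}, \psi_{jm} \rangle|, \qquad \tau = 2\sigma \sqrt{\frac{\log n}{n}}.
\end{equation*}
For a function $g$, the symbols $\bar{g}$ and $N(g)$ refer to the vector $(g(x_i))_{i \leq n}$. The functions of the model which fit the data form the set
\begin{equation*}
F_n = \left\{ g \in \mathcal{P}_n : N(Y-g) < \tau \right\},
\end{equation*}
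and the band is their envelope,
\begin{equation*}
C_n(y) = \Big[ \inf_{g \in F_n} g(y), \ \sup_{g \in F_n} g(y) \Big].
\end{equation*}
Its diameter is that of $F_n$ in sup-norm. If $F_n$ is empty, we set $C_n(y) = \{0\}$.

Let us check measurability. For any $G \subset \mathcal{P}_n$, the set of $Y$ for which $F_n$ meets $G$ is a union of open sets, hence open. Taking for $G$ the whole model, or its subsets $\{g(y)>z\}$ and $\{g(y)<z\}$, shows that the endpoints are Borel functions of $Y$. They are finite and continuous in $y$, because $\Sigma(r)$ is bounded and equicontinuous by (W2). So $|C_n|$ and the event $\{f \in C_n\}$ are determined by the rational $y$, and are measurable.

We need two facts about $N$, which are proved in Sections~\ref{pnoise} and~\ref{pdiam}.

\begin{lemma}
\label{noise}
For $n \geq 2$, the event $A_n = \{ N(\varepsilon) < \tau \}$ satisfies $P(A_n^c) \lesssim 1/n$.
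\end{lemma}

\begin{lemma}
\label{diam}
There is a constant $D$ such that, for $n \geq 2$, $t \in \{r,s\}$ and $g_1, g_2 \in \Sigma(t)$,
$$ N(g_1 - g_2) \leq 2\tau \quad \Longrightarrow \quad \Vert g_1 - g_2 \Vert_\infty \leq D r_n(t). $$
\end{lemma}

\subsubsection{Honesty and adaptivity}

Assume $\rho_n > D r_n(r)$. For $n=1$ we have $\tau=0$, so $F_1$ is empty and $|C_1|=0$. From now on, let $n \geq 2$.

Let $f \in \mathcal{P}_n$ be the true function. On $A_n$ it belongs to $F_n$, hence to $C_n$. By Lemma~\ref{noise}, the coverage is $1-O(1/n)$ uniformly over $\mathcal{P}_n$, and the band is honest with every level.

Any two members of $F_n$ lie in $\Sigma(r)$ and satisfy $N(g_1-g_2) \leq 2\tau$. By Lemma~\ref{diam}, whatever the data,
\begin{equation}
\label{rough}
|C_n| \leq D r_n(r).
\end{equation}
This is the bound required on $\tilde{\Sigma}(r,\rho_n)$.

Finally, let $f \in \Sigma(s)$ and suppose that $A_n$ occurs. Then $f \in F_n$, so by (\ref{rough}) every $g \in F_n$ satisfies
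$$ d(g,\Sigma(s)) \leq \Vert g-f \Vert_\infty \leq D r_n(r) < \rho_n. $$
A member of $\mathcal{P}_n$ which is this close to $\Sigma(s)$ belongs to $\Sigma(s)$. Hence $F_n \subset \Sigma(s)$, and Lemma~\ref{diam} with $t=s$ gives $|C_n| \leq D r_n(s)$. Using (\ref{rough}) outside $A_n$, we obtain
\begin{equation*}
E_f |C_n| \leq D r_n(s) + D r_n(r) P(A_n^c) \lesssim r_n(s) + \frac1n \lesssim r_n(s).
\end{equation*}
The band is adaptive, which proves the second part of Theorem~\ref{thm}.

\section{Auxiliary results}
\label{aux}

The three remaining proofs are a change of measure, a union bound and the summation of a wavelet series.

\subsection{Proof of Proposition~\ref{prop}}
\label{pprop}

Call $V$ the exponential factor in the statement. For $\delta \leq \theta \leq 2\delta$, the likelihood ratio
$$ Z_\theta = \frac{dP_{\theta w}}{dP_0} = \exp\left( \frac{\theta}{\sigma^2} \sum_{i=1}^n w(x_i) Y_i - \frac{\theta^2}{2\sigma^2} \sum_{i=1}^n w(x_i)^2 \right) $$
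has second moment $E_0 Z_\theta^2 = \exp\left( \theta^2 \sigma^{-2} \sum_i w(x_i)^2 \right) \leq V$. If $\theta w \in C_n$ then $\theta \in C_n(y)$, so the Cauchy--Schwarz inequality gives
$$ P_{\theta w}(\theta w \in C_n)^2 \leq \left( E_0 \left[ Z_\theta 1_{\theta \in C_n(y)} \right] \right)^2 \leq V P_0(\theta \in C_n(y)). $$
Integrating in $\theta$ and applying Fubini's theorem,
$$ \int_\delta^{2\delta} P_{\theta w}(\theta w \in C_n)^2 \, d\theta \leq V E_0 \int_{\mathbb{R}} 1_{\theta \in C_n(y)} \, d\theta \leq V E_0 |C_n|. $$
Dividing by $\delta$ gives the result. \qed

\subsection{Proof of Lemma~\ref{noise}}
\label{pnoise}

The variable $\langle \bar{\varepsilon}, \psi_{jm} \rangle = \sum_i \varepsilon_i \int_{I_i} \psi_{jm}$ is a centred Gaussian with variance
$$ \sigma^2 \sum_{i=1}^n \left( \int_{I_i} \psi_{jm} \right)^2 \leq \frac{\sigma^2}{n} \sum_{i=1}^n \int_{I_i} \psi_{jm}^2 = \frac{\sigma^2}{n}. $$
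Its modulus therefore reaches $\tau$ with probability at most $2\exp(-n\tau^2/2\sigma^2) = 2n^{-2}$. There are $\lesssim n$ pairs $(j,m)$ with $2^j \leq 2n$, and a union bound concludes. \qed

\subsection{Proof of Lemma~\ref{diam}}
\label{pdiam}

Put $h = g_1 - g_2$ and $u = \min(t,1/2)$. Then $\Vert h \Vert_{u,\infty} \leq \Vert h \Vert_{t,\infty} \leq 2B$, so $\Vert h - \bar{h} \Vert_\infty \lesssim n^{-u}$ by (W2). Write $h = \bar{h} + (h - \bar{h})$. The assumption $N(h) \leq 2\tau$ and the left half of (\ref{wav}) give
$$ 2^{j/2} |\langle h, \psi_{jm} \rangle| \lesssim 2^{j/2} \tau + n^{-u} \qquad \text{when } 2^j \leq 2n. $$
We use this bound for $2^j \leq K$, where $K = (n/\log n)^{1/(2t+1)} \in [1, 2n]$. At the other levels we use $2^{j/2} |\langle h, \psi_{jm} \rangle| \leq 2B \, 2^{-jt}$. By the right half of (\ref{wav}),
\begin{equation*}
\Vert h \Vert_\infty \lesssim \sum_{2^j \leq K} \left( 2^{j/2} \tau + n^{-u} \right) + \sum_{2^j > K} 2^{-jt}
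\lesssim K^{1/2} \tau + n^{-u} \log n + K^{-t}.
\end{equation*}
Here $K^{1/2}\tau = 2\sigma r_n(t)$ and $K^{-t} = r_n(t)$. The middle term is $\lesssim r_n(t)$ because $u > t/(2t+1)$. \qed

\end{document}
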